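# A square-root law for single-destination transit assignment, and the price of loading priorities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the efficiency of strategic equilibria in acyclic transit networks with rigid capacities, fixed nonnegative costs and uncapacitated escape routes. Passengers on board may keep their places, and the remaining places are allotted in random order. An equilibrium is compared with the optimal assignment to vehicles that are $\alpha$ times smaller. Let $b$ be the mean number of times that a passenger boards a vehicle that leaves full, and $\ell$ the mean number of boarding stops that she rides through in such a vehicle. For one origin-destination pair, the cost ratio is at most $\alpha/(\alpha-\ell-\sqrt b)$ whenever the denominator is positive. For one pair, $b\ge1$ and integer $\ell$, the worst ratio is finite if and only if $\alpha>\ell+1$, and we determine its exact exponential rate in $b$ and its exact scaling limit. The square-root bound extends to several origins with a common destination, with coefficients that depend on the spread of trip costs, and to flows with a nonzero equilibrium gap. It fails for two destinations.

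**Key words.** transit networks – strategic equilibrium – capacities – priorities – price of anarchy – resource augmentation – martingales

## 1. Introduction

A passenger who may be left behind by a full vehicle needs a contingency plan. Marcotte and Nguyen [8] and Marcotte, Nguyen and Schoeb [9] built an equilibrium model on this observation: users rank the outgoing arcs of each node, scarce places are allotted at random, and everyone minimizes expected cost. Hamdouch, Marcotte and Nguyen [6] added the priority of passengers already on board. The model has since been carried over to timetables (Hamdouch and Lawphongpanich [5]) and to random utilities (Zimmermann et al. [16]). In the first example of [6], introducing priorities raises the equilibrium cost from $433\frac13$ to $570$. This raises two questions for anyone who plans capacity with the model. How much is lost through random boarding and through priorities? How much additional capacity makes up for the loss?

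For road networks, Roughgarden and Tardos [14] proved that an equilibrium costs no more than an optimal routing of twice the demand. Rigid capacities change the picture. Correa et al. [2] showed that capacitated user equilibria can be arbitrarily inefficient, although a particular one retains the uncapacitated guarantees. Path-based transit models with priorities have been studied by Nguyen et al. [12], Harks et al. [7] and Feng et al. [4]. In the model of [7], even the best equilibrium of a single commodity can be arbitrarily inefficient. For frequency-based models, see the paradox of Szeto and Jiang [15] and the comparison with the social optimum by Orlando et al. [13]. We are not aware of any efficiency guarantee for the strategic model of [6, 8, 9], with or without priorities.

We give such guarantees, together with matching examples. Consider one origin-destination pair in an acyclic network with fixed nonnegative costs and escape routes, and let $\alpha$, $b$ and $\ell$ be as in the abstract. The two boarding rules have very different effects. Random boarding is offset by a capacity factor of order $\sqrt b$, whereas priorities subtract $\ell$ from the capacity factor.

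More precisely, let $b\ge1$, let $\ell$ be an integer, and put $\gamma=\alpha-\ell$. The worst cost ratio is infinite if $\gamma\le1$ and finite otherwise. For $\gamma\ge2$ it equals, up to an absolute constant factor,
$$\frac{\alpha}{\gamma}\,e^{\lambda b},\qquad\text{where }\lambda>0\text{ solves }(\gamma-1)\lambda=1-e^{-\gamma\lambda}.$$
When $\gamma$ and $\sqrt b$ grow in proportion, we also find the limiting constant. These bounds do not involve the size of the network. In the networks that prove the lower bounds all equilibria have the same cost, so equilibrium selection cannot improve them.

The square root has a probabilistic origin. At equilibrium, a passenger's forecast of her remaining cost is a nonnegative supermartingale, which drops when she wins a scarce place. The sizes of the drops are feasible prices in the dual of the planner's problem. The efficiency loss is therefore controlled by the variation of this process. That a bounded martingale has variation $O(\sqrt k)$ over $k$ steps is classical in repeated games (Aumann and Maschler [1], Mertens and Zamir [10], Neyman [11]). We use a level-by-level form of this idea that counts only successful boardings.

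Section 2 presents an example and Section 3 the model. The upper bounds are proved in Section 4, and the worst-case networks are constructed in Section 5. One asymptotic computation is deferred to Appendix A.

## 2. A first example

A line of capacity 100 and zero cost visits the nodes $k_0,k_0',k_1,r$ in this order. The other arcs, listed in Table 1, are uncapacitated. There are 110 passengers travelling from $q$ to $r$.

**Table 1.** Uncapacitated arcs of the example

| arc | $(q,k_0)$, $(q,k_1)$ | $(k_0',r)$ | $(q,r)$ | $(k_0,r)$, $(k_1,r)$ |
|---|---|---|---|---|
| cost | 0 | 1 | 100 | 2100 |

Suppose first that there are no priorities. Slightly more than 100 passengers go to $k_1$, just enough for the risk of refusal to bring their expected cost to 1. The others board at $k_0$, alight at $k_0'$, and also pay 1.

With priorities, a passenger who boards at $k_0$ has no reason to alight. At equilibrium, 105 passengers go to $k_0$, where the expected cost is $\frac5{105}\cdot2100=100$, and five take the arc $(q,r)$. The vehicle is full when it reaches $k_1$.

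Priorities have thus multiplied the cost by 100. The reason is that a place which could serve two passengers in succession now serves only one.

## 3. Strategies, loading and labels

Let $G=(N,A)$ be an acyclic network, possibly with parallel arcs. Arc $a$ has cost $c_a\ge0$ and capacity $u_a\in(0,\infty]$. The capacitated arcs are partitioned into *lines*. A line is a path whose arcs have the same capacity, and $\hat a$ denotes the arc that follows $a$ on its line, if there is one. The model without priorities is obtained by making every capacitated arc a line by itself.

Each origin-destination pair $(q,r)$ is joined by a path and has demand $d_{qr}>0$. We assume *escape routes*: if a destination can be reached from a node, it can be reached from that node by uncapacitated arcs.

A *strategy* for destination $r$ uses only arcs from which $r$ can be reached. At each node other than $r$ from which $r$ can be reached, it specifies an ordered list of outgoing arcs that includes an uncapacitated one. For each arc $a$ with a successor, it also specifies whether to stay on board for $\hat a$. A *strategic flow* distributes the demands among strategies.

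Nodes are loaded in topological order, as in [6]. At node $j$, passengers who stay on board keep their places. All other passengers leaving $j$ form the *queue*. They receive fresh uniform positions $\xi\in[0,1)$ and, in order of position, take the first arc of their list that still has room. Each arc thereby gets a closing position $\tau_a\in[0,1]$, and is open to the positions $\xi<\tau_a$. An arc is *full* if its flow equals its capacity. We have $\tau_a=1$ if $a$ is not full, and $\tau_a=0$ if it is filled by passengers who stay on board.

If the tail of $\hat a$ is not an origin and $a$ is its only entering arc, no new passenger can board there. All arcs other than such arcs $\hat a$ are called *boarding arcs*. We use the following notation.

| symbol | meaning |
|---|---|
| $j^+$ | set of arcs leaving $j$ |
| $D$ | total demand |
| $p_a$ | flow that enters $a$ from the queue |
| $t_a$ | flow that enters $a$ by staying on board |
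| $F$ | set of full boarding arcs |
| $T=\sum_a c_a(p_a+t_a)$ | total cost of the strategic flow |
| $\mathrm{OPT}_\alpha$ | least cost of a path flow meeting the demands within capacities $u_a/\alpha$, for $\alpha\ge1$ |

The *boarding index* and the *priority index* of a strategic flow are
$$b=\frac1D\sum_{a\in F}p_a,\qquad \ell=\frac1D\sum_{a\in F}t_a .$$
Thus $b$ is at most the mean number of boardings per trip, and $\ell=0$ in the model without priorities.

Fix a strategic flow and a destination $r$. Define *labels* by $\omega_r=0$ and
$$h_a=c_a+\min\{\omega_k,h_{\hat a}\}\quad\text{for }a=(j,k),\qquad 
\omega_j=\int_0^1\min\{h_a:\ a\in j^+,\ \tau_a>\xi\}\,d\xi. \tag{1}$$
A label is $\infty$ if the arc does not exist or $r$ cannot be reached. By backward induction, $\omega_j$ is the least expected remaining cost in the queue at $j$, and $h_a$ is the least expected remaining cost on entering $a$. We write $\omega_j^r$ when the destination matters, and put
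$$\Omega=\sum_{(q,r)}d_{qr}\,\omega^r_q,\qquad \bar\omega=\max_{(q,r)}\omega_q^r,\qquad 
g=1-\frac{\Omega}{T},\qquad \rho=\frac{D\bar\omega}{\Omega}.$$
We assume $\Omega>0$ whenever $g$ or $\rho$ is used. The number $g\ge0$ is the *relative gap*, and the flow is an *equilibrium* if $T=\Omega$. The *spread* $\rho\ge1$ compares the most expensive trip with the average one. It equals 1 for a single origin-destination pair.

By (1), every strategic flow satisfies:

* **(P1)** $\omega_j\ge\min_{a\in j^+}h_a$, and $\omega_j\le h_a$ for every $a\in j^+$ that is not full.

At equilibrium, passengers act optimally wherever they arrive with positive probability. With one destination, this gives:

* **(P2)** if $p_a>0$, every arc with the same tail and a smaller label is full;
* **(P3)** $\sum_{a\in j^+}p_ah_a=\omega_j\sum_{a\in j^+}p_a$.

One modelling detail differs from [6]. There, a passenger stays on board exactly when her list begins with $\hat a$, whereas we let her make that decision separately. The strategies of [6] are among ours, and our gap is measured against the larger set. The two gaps agree if no node that a line passes through is the tail of a second capacitated arc. Indeed, the list sorted by labels, with ties broken in favor of the line, is then optimal both on board and in the queue. This condition holds in every network without priorities and in all our examples.

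## 4. Upper bounds

### 4.1. Two inequalities

Fix a strategic flow and a destination $r$. For a boarding arc $a\in j^+$, let $I_a=[h_a,\omega_j)$. This is the range of cost levels that a passenger skips by obtaining a place on $a$. For the other arcs, let $I_a=\emptyset$. By (P1), $I_a$ is empty unless $a\in F$.

**Lemma 1.** *Let $\psi:[0,\infty)\to[0,1]$ be measurable, and let $w_a=\int_{I_a}\psi$. Every path $P$ from an origin $q$ to $r$ satisfies*
$$\sum_{a\in P}(c_a+w_a)\ \ge\ \int_0^{\omega_q}\psi .$$

*Proof.* The function $\Phi(\theta)=\int_0^\theta\psi$ is nondecreasing and 1-Lipschitz. Write $P=(a_1,\dots,a_n)$. Let $y_i$ be the label of the tail of $a_i$ if $a_i$ is a boarding arc, and let $y_i=h_{a_i}$ otherwise. Put $y_{n+1}=0$, and note that $y_1=\omega_q$.

By definition, $\Phi(y_i)\le\Phi(h_{a_i})+w_{a_i}$. If $a_{i+1}$ is not a boarding arc, then $a_{i+1}=\hat a_i$. Hence (1) gives $h_{a_i}\le c_{a_i}+y_{i+1}$ in all cases. It follows that $\Phi(y_i)-\Phi(y_{i+1})\le c_{a_i}+w_{a_i}$. Now sum over $i$. ∎

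With one destination, we write $d_q$ for $d_{qr}$. An optimal flow puts at most $(p_a+t_a)/\alpha$ on each $a\in F$, so summing Lemma 1 over its paths gives
$$\alpha\,\mathrm{OPT}_\alpha\ \ge\ \alpha\sum_q d_q\int_0^{\omega_q}\psi\ -\ \sum_{a\in F}(p_a+t_a)\,w_a. \tag{2}$$

The next lemma limits the last sum. It is a discrete version of Tanaka's formula for the local time of a martingale.

**Lemma 2.** *With one destination, every strategic flow and every $\theta\ge0$ satisfy*
$$\sum_{a:\ \theta\in I_a}p_a(\theta-h_a)\ \le\ \sum_q d_q\min\{\omega_q,\theta\}+T-\Omega .$$

*Proof.* Follow the label of a passenger from $\omega_q$ to $\omega_r=0$. It changes by *queue moves* $\omega_j\to h_a$, and by *arc moves* $h_a\to y$, where $a=(j,k)$ and $y\in\{\omega_k,h_{\hat a}\}$.

By (1), the regret $c_a+y-h_a$ of an arc move is nonnegative. Let $R$ be the flow-weighted sum of these regrets. A passenger in position $\xi$ takes an arc that is open to $\xi$, so (1) also gives
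$$R_j:=\sum_{a\in j^+}p_a(h_a-\omega_j)\ge0 .$$
Telescoping the labels along all trips yields $R+\sum_jR_j=T-\Omega$.

Now telescope $\varphi(y)=\min\{y,\theta\}$ instead. Its total decrease is $\sum_qd_q\varphi(\omega_q)$. An arc move increases $\varphi$ by at most its regret, so the arc moves contribute at least $-R$ to this decrease. The queue moves at $j$ contribute
$$E_j=\sum_{a\in j^+}p_a\bigl(\varphi(\omega_j)-\varphi(h_a)\bigr).$$
If $\omega_j\le\theta$, then $\varphi(\omega_j)=\omega_j$ and $\varphi(h_a)\le h_a$, so $E_j\ge-R_j$. If $\omega_j>\theta$, then $E_j=\sum_{a\in j^+}p_a(\theta-h_a)_+$. Adding these contributions proves the lemma. ∎

Only the flows $p_a$ appear in Lemma 2. A passenger who stays on board takes no risk, so her gain is not balanced by any chance of loss. This is why $b$ and $\ell$ enter the bounds differently.

### 4.2. Arbitrary strategic flows

The following result does not presuppose an equilibrium. In particular, it applies to the iterates of any assignment algorithm.

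**Theorem 1.** *In the model of Section 3, every strategic flow with $\Omega>0$ satisfies, for all $\alpha\ge1$,*
$$\mathrm{OPT}_\alpha\ \ge\ \Bigl(1-g-\frac{\sigma}{\alpha}\Bigr)T \tag{3}$$
*with $\sigma=\rho(b+\ell)$. If there is only one destination, (3) also holds with*
$$\sigma=\sqrt{(2\rho-1)\,b}+\rho\,\ell .$$

*Proof.* Let $\psi$ be the indicator of $[0,\bar\omega]$. For every destination, $w_a\le\bar\omega$ on $F$ and $w_a=0$ elsewhere. Summing Lemma 1 over an optimal flow gives
$$\mathrm{OPT}_\alpha\ge\Omega-\frac{\bar\omega}{\alpha}\sum_{a\in F}u_a=\Omega-\frac{\rho(b+\ell)}{\alpha}\,\Omega .$$
Since $\Omega=(1-g)T\le T$, the first statement follows.

Suppose now that there is one destination. Integrating Lemma 2 over $[0,\bar\omega]$ and multiplying by 2, we obtain
$$\sum_{a\in F}p_aw_a^2\ \le\ 2\bar\omega T-\sum_qd_q\omega_q^2\ \le\ \frac{2\rho\,\Omega T-\Omega^2}{D}\ \le\ \frac{(2\rho-1)T^2}{D}.$$
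The last step holds because $y\mapsto2\rho yT-y^2$ is increasing on $[0,T]$. By the Cauchy–Schwarz inequality, $\sum_Fp_aw_a\le\sqrt{(2\rho-1)b}\;T$. Moreover, $\sum_Ft_aw_a\le\ell D\bar\omega\le\rho\ell T$. Substituting both estimates into (2) completes the proof. ∎

Crowding costs can be included by the argument of [2]. Suppose that $c_a(\cdot)$ is an affine function of the arc flow, with nonnegative coefficients. Apply Theorem 1 to the costs frozen at the strategic flow, and use $c_a(v)f\le c_a(f)f+\frac14c_a(v)v$. Then (3) holds with $\frac34$ in place of 1.

### 4.3. One origin-destination pair

Let $\beta(\alpha,b,\ell)$ be the supremum of $T/\mathrm{OPT}_\alpha$ over all networks with one origin-destination pair, and all equilibria with $T>0$ whose indices are at most $b$ and $\ell$. With $\gamma=\alpha-\ell$, Theorem 1 gives
$$\beta(\alpha,b,\ell)\le\frac{\alpha}{\gamma-\sqrt b}\qquad\text{if }\gamma>\sqrt b. \tag{4}$$

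A different choice of $\psi$ covers the remaining values of $\gamma>1$. Let $\lambda=\lambda(\gamma)$ be the positive root of
$$(\gamma-1)\lambda=1-e^{-\gamma\lambda}. \tag{5}$$
It exists and is unique, because the right side is bounded and strictly concave, with slope $\gamma$ at zero.

**Theorem 2.** *Let $\alpha\ge1$ and $b\ge1$, let $\ell\ge0$ be an integer, and put $\gamma=\alpha-\ell$. The worst ratio for one origin-destination pair satisfies the following.*

*(i) If $\gamma\le1$, then $\beta(\alpha,b,\ell)=\infty$.*

*(ii) If $\gamma>1$, then $\beta(\alpha,1,\ell)=\alpha/(\gamma-1)$, and*
$$\frac{\alpha}{\gamma-1}\,e^{\lambda\,(b-2\gamma-2)_+}\ \le\ \beta(\alpha,b,\ell)\ \le\ \frac{2\alpha}{\gamma}\,e^{(\lambda b-1/2)_+}.$$

*(iii) If $\gamma\to\infty$ and $\sqrt b/\gamma\to\eta\in[0,\infty)$, then*
$$\frac{\gamma}{\alpha}\,\beta(\alpha,b,\ell)\ \longrightarrow\ \Psi(\eta):=\begin{cases}1/(1-\eta)&\text{if }\eta\le1/2,\\[2pt] 2\,e^{2\eta^2-1/2}&\text{if }\eta\ge1/2.\end{cases}$$

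*The lower bounds remain valid for networks in which all equilibria have the same cost.*

By (ii), $b^{-1}\ln\beta\to\lambda(\gamma)$ as $b\to\infty$. Since $\lambda<1/(\gamma-1)$, the two bounds in (ii) differ by a factor of at most $2e^6$ for all $\gamma\ge2$ and all $b\ge1$.

*Proof of the upper bounds.* The bound on $\beta(\alpha,1,\ell)$ follows from (4). For the other bound in (ii), we may increase $b$ so that $s:=\lambda b-\frac12\ge0$. Scale flows and costs so that $D=1$ and $T=\omega_q=e^s$. Take $\psi(\theta)=\min\{1,1/\theta\}$ on $[0,e^s]$, and $\psi=0$ beyond. Then
$$\int\psi=1+s,\qquad \int\theta\,\psi(\theta)^2\,d\theta=s+\tfrac12=\lambda b .$$

Let $\Gamma(w)=w-1+e^{-w}$. We claim that every interval $[y,y')\subset[0,e^s]$ satisfies
$$\int_y^{y'}(\theta-y)\,\psi(\theta)^2\,d\theta\ \ge\ \Gamma\Bigl(\int_y^{y'}\psi\Bigr). \tag{6}$$
Put $U(\theta)=\int_y^\theta\psi$. Since $1/\psi=\max\{1,\theta\}$ has slope at most 1, the function $(1-e^{-U})/\psi$ has slope at most $(1-e^{-U})+e^{-U}=1$. It vanishes at $y$, so it is at most $\theta-y$. Therefore $(\theta-y)\psi^2\ge(1-e^{-U})U'$, and integration gives (6).

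At equilibrium, the right side of Lemma 2 is at most $\theta$. Multiplying by $\psi^2$, integrating and using (6), we get
$$\sum_{a\in F}p_a\Gamma(w_a)\le\lambda b .$$
The function $\Gamma$ is convex and strictly increasing on $[0,\infty)$, with $\Gamma(0)=0$, and (5) says that $\Gamma(\gamma\lambda)=\lambda$. Complete the weights $p_a$, $a\in F$, to total mass $b$ by an atom at $w=0$. Jensen's inequality then gives
$$\sum_{a\in F}p_aw_a\le b\gamma\lambda=\gamma\bigl(s+\tfrac12\bigr).$$
Also, $\sum_Ft_aw_a\le\ell(1+s)$. By (2),
$$\alpha\,\mathrm{OPT}_\alpha\ge\gamma(1+s)-\gamma\bigl(s+\tfrac12\bigr)=\gamma/2 .$$
As $T=e^s$, this is the upper bound in (ii).

For (iii), put $\mu=\gamma\lambda$, so that $\Gamma(\mu)/\mu=1/\gamma$. The function $\Gamma(\mu)/\mu$ is increasing and behaves like $\mu/2$ near zero. Hence $\lambda\sim2/\gamma^2$ and $\lambda b\to2\eta^2$. The upper bound follows from (4) if $\eta\le\frac12$, and from (ii) otherwise. ∎

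## 5. Worst-case networks

In this section, an arc is uncapacitated unless a capacity is given. In the networks of Sections 5.1 and 5.2, only arcs entering $r$ have positive cost. These costs can be read as arrival times in a timetable whose other events occur arbitrarily close to time zero.

### 5.1. A blocking line

The *blocking line* of capacity $u$ has zero cost and visits the nodes
$$k_0,\ k_0',\ k_1,\ k_1',\ \dots,\ k_\ell,\ k_\ell'=r .$$
It comes with the following arcs:

* $(k_i',r)$, of cost $\varepsilon>0$, for $0\le i<\ell$;
* *penalty arcs* $(k_i,r)$, of cost $M$, for $0\le i\le\ell$;
* $(q,k_i)$, of cost zero, for $1\le i\le\ell$.

All arcs of the line have label zero. At equilibrium, a passenger who boards it therefore pays nothing more and arrives by its last arc. Thus the line serves at most $u$ passengers. A planner, in contrast, can carry $u$ passengers from each of the $\ell+1$ stops $k_i$, at a cost of at most $\varepsilon$ each.

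If $u$ passengers board at $k_0$ and stay on board, then $\omega_{k_i}=M$ for $i\ge1$. These passengers contribute $u$ to $\sum_Fp_a$ and $\ell u$ to $\sum_Ft_a$, because the line arcs leaving the nodes $k_i'$ are not boarding arcs.

**Proposition 1.** *Take $u=1$, $0<\varepsilon<1$, $M=2/\varepsilon$ and $D=1+\varepsilon$. Add an arc $(q,k_0)$ of cost 0 and an arc $(q,r)$ of cost 1.*

*(a) There is an equilibrium with indices at most 1 and $\ell$. Every equilibrium costs 1 per passenger.*

*(b) If priorities are dropped and the capacity is divided by some $\alpha<(1+\ell)/(1+\varepsilon)$, every equilibrium costs at most $\varepsilon$ per passenger.*

*Proof.* (a) Send $M/(M-1)\le D$ passengers to $k_0$, where they try to board and stay on, and send the others along $(q,r)$. Then $\omega_{k_0}=1$ and $\omega_{k_i}=M$ for $i\ge1$. This is an equilibrium with the stated indices.

In any equilibrium $T\le D$, so the penalty arcs carry less than $\varepsilon$. The line serves at most 1. Hence $(q,r)$ is used, and $\omega_q=1$.

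(b) Suppose that $\omega_q>\varepsilon$. By (P1), $\omega_{k_i}\ge\omega_q$ for all $i$. Each arc $(k_i,k_i')$ has label at most $\varepsilon$, so it is full by (P1). By (P2), nobody uses an arc $(k_i',k_{i+1})$. The $\ell+1$ full arcs thus carry different passengers, so $D\ge(1+\ell)/\alpha$, a contradiction. ∎

For $\ell\ge1$, priorities can therefore raise the equilibrium cost by an arbitrary factor, even when they come with any capacity factor below $\ell+1$.

In the network of Proposition 1,
$$\mathrm{OPT}_\alpha\le\varepsilon D+\Bigl(D-\frac{1+\ell}{\alpha}\Bigr)_+ .$$
Letting $\varepsilon\to0$ proves Theorem 2(i), and gives $\beta(\alpha,b,\ell)\ge\alpha/(\gamma-1)$ for $\gamma>1$. This settles (ii) for $b\le2\gamma+2$, and (iii) for $\eta=0$.

### 5.2. A corridor

We now build a sequence of stations at which passengers queue for successive departures. Each successful boarding lowers a passenger's expected cost by $L$ levels, and each refusal raises it by one level.

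Fix integers $m>L\ge1$ and weights $0<\nu_1\le\dots\le\nu_{m+L-1}$, with $\nu_1+\dots+\nu_L=1$ and $\nu_{L+1}>\nu_1$. Put
$$B=\sum_j\nu_j,\qquad n_i=\nu_i+\dots+\nu_{i+L-1},$$
so that $1=n_1<n_2\le\dots\le n_m$. Define levels by $v_i=0$ for $i\le0$, $v_1=1$, and
$$(n_{i+1}-1)(v_{i+1}-v_i)=\nu_i\,(v_i-v_{i-L}),\qquad 1\le i<m. \tag{7}$$
Then $0<v_1<\dots<v_m$, and
$$\sum_{j=i}^{i+L-1}\nu_j\,(v_i-v_{j-L})=v_i,\qquad 1\le i\le m. \tag{8}$$
Indeed, (8) holds for $i=1$. From $i$ to $i+1$, its left side increases by $n_{i+1}(v_{i+1}-v_i)-\nu_i(v_i-v_{i-L})$, which equals $v_{i+1}-v_i$ by (7).

The *corridor* has stations $d=1,\dots,S$. Station $d$ consists of the nodes $(d,1),\dots,(d,m)$, called *slots*. The demand is $D=S+B$, and we set $M=2Dv_m$. The network contains a blocking line of capacity $S$ and the following arcs, of cost zero unless stated otherwise.

* *Access arcs* lead from $q$ to each $(d,m)$. A *walking arc* $(q,r)$ has cost $v_m$.
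* From $(d,i)$, $i<m$, a *waiting arc* leads to $(d,i+1)$, and an *exit* of cost $v_{i+1}+\varepsilon$ leads to $r$.
* From $(d,m)$, a penalty arc of cost $M$ leads to $r$.
* *Service* $j$ of station $d$, for $1\le j\le m+L-1$, is a one-arc line of capacity $\nu_j$ with tail $(d,\min\{j,m\})$. If $j\le L$, it leads to $k_0$. If $j>L$, it leads to $(d+1,j-L)$ when $d<S$, and to $r$ at cost $v_{j-L}$ when $d=S$.
* For each service index $j>L$ there is a *feeder node*. It has an access arc from $q$, a penalty arc of cost $M$ to $r$, and a service of capacity $\nu_j$ to $(1,j-L)$.

**Lemma 3.** *The corridor has an equilibrium with indices at most $B+1$ and $\ell$. Every equilibrium costs $v_m$ per passenger.*

*Proof. Existence.* Let $\kappa=v_m/(M-v_m)=1/(2D-1)$. Send $1+\kappa$ passengers to each $(d,m)$, and send
$$\nu_j+\nu_j\,\frac{v_m-v_{j-L}}{M-v_m}\ \le\ (1+\kappa)\,\nu_j$$
passengers to feeder $j$. The total is at most $(1+\kappa)(D-1)<D$, and the remaining passengers walk. At each slot or feeder, passengers list the services by increasing index, followed by the waiting or penalty arc. They board the blocking line at $k_0$ and stay on it.

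By forward induction, all services are full and the waiting arc out of slot $i$ carries $n_{i+1}-1$. The queue at slot $m$ has size $n_m+\kappa$. Exactly $S$ passengers reach $k_0$, so $\omega_{k_0}=0$ and $\omega_{k_i}=M$ for $i\ge1$.

By backward induction, service $j$ has label $v_{j-L}$ and slot $i$ has label $v_i$. Here we use (8) at slot $m$ and (7) at the other slots. The feeder nodes have label $v_m$. All lists are thus optimal, and every arc used at $q$ has the least label $v_m$. The flow is an equilibrium, and
$$\sum_Fp_a=SB+(B-1)+S\le(B+1)D,\qquad \sum_Ft_a=\ell S\le\ell D.$$

*Cost of an arbitrary equilibrium.* At most $S$ passengers reach $k_0$, so $\omega_{k_0}=0$. We show, for $d=S,S-1,\dots,1$, that slot $(d,i)$ has label at most $v_i$ and that no exit of station $d$ is used.

Fix $d$. Write $\omega_i$ for the label of slot $i$ and $s_j$ for that of service $j$. Then $s_j$ is nondecreasing in $j$, and $s_j\le v_{j-L}$. This is clear for $d=S$. For $d<S$ it follows from the induction hypothesis, since free waiting makes the labels of station $d+1$ nondecreasing. Downward induction on $i$, using (P1), shows that every arc leaving slot $i$ has label at least $s_i$, so that $\omega_i\ge s_i$.

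Let $W_i$ be the flow on the waiting arc out of slot $i$, with $W_0=0=n_1-1$. We claim that
$$\omega_{i+1}>s_i\quad\Longrightarrow\quad W_i\le n_{i+1}-1\qquad(1\le i<m). \tag{9}$$
We argue by induction on $i$, and may assume $W_i>0$. By (P2), service $i$ is full. By (P3), $\omega_i>s_i$. If $i>1$, then $\omega_i>s_{i-1}$, so $W_{i-1}\le n_i-1$ by induction; this inequality also holds for $i=1$. Besides the waiting arc, only a service of capacity $\nu_{i+L}$ enters slot $i$. Hence
$$W_i\le n_i-1+\nu_{i+L}-\nu_i=n_{i+1}-1,$$
which proves (9).

Suppose that $\omega_m>v_m$. The access arc is then unused, since walking is better. By (9), at most $n_m-1$ passengers reach slot $m$. One of its services is therefore not full, and (P1) gives $\omega_m\le v_{m-1}$, a contradiction. Thus $\omega_m\le v_m$.

Next let $i<m$, and assume $\omega_{i+1}\le v_{i+1}$. By (P2), the exit of slot $i$ is unused. If $\omega_i=s_i$, then $\omega_i\le v_i$. Otherwise, service $i$ is full and $\omega_{i+1}\ge\omega_i>s_i$. By (P3), (9) and (7),
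$$\omega_i\le\frac{\nu_iv_{i-L}+W_i\,v_{i+1}}{\nu_i+W_i}\le\frac{\nu_iv_{i-L}+(n_{i+1}-1)\,v_{i+1}}{\nu_i+n_{i+1}-1}=v_i .$$
This completes the induction.

Finally, $T\le Dv_m$, so the penalty arcs carry at most $\frac12$. The blocking line and the services into $r$ deliver at most $S+B-1=D-1$. As the exits are unused, some passengers walk. Hence $\omega_q=v_m$. ∎

**Lemma 4.** *If $B+1\le b$ and $n_m\le\gamma$, then*
$$\beta(\alpha,b,\ell)\ \ge\ \frac{\alpha\,v_m}{K+(\gamma-n_m)\,v_m},\qquad\text{where }K=\sum_{i=1}^{m-1}(n_{i+1}-n_i)\,v_{i+1}.$$

*Proof.* The number $\alpha\,\mathrm{OPT}_\alpha$ is the least cost of routing $\alpha D$ units within the original capacities. We construct such a routing.

For each $d\le S-\lceil m/L\rceil$, send a *cohort* of $n_m$ units to $(d,m)$ and fill the $L$ services there. Whenever service $i+L$ delivers its $\nu_{i+L}$ units to a slot $i$, put $\nu_i$ of them on service $i$. The other $n_{i+1}-n_i$ units take the exit.

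The cohort meets each slot index $i<m$ exactly once, at station $d+\lceil(m-i)/L\rceil$. This station precedes $S$ if $i>L$, so the services used have cost zero. Different cohorts use different services.

One unit of each cohort reaches $k_0$, rides to $k_0'$, and finishes at a cost of at most $\varepsilon$. A cohort thus costs at most $K+n_m\varepsilon$. For $1\le i\le\ell$, send $S$ further units through the arc $(k_i,k_i')$, at a cost of at most $\varepsilon$ each.

So far we have routed at most $(n_m+\ell)S\le\alpha D$ units. The rest walk. Therefore
$$\limsup_{S\to\infty}\frac{\alpha\,\mathrm{OPT}_\alpha}{D}\le K+(\gamma-n_m)v_m+\alpha\varepsilon .$$
Apply Lemma 3 and let $\varepsilon\to0$. ∎

### 5.3. The exponential rate

We now prove the lower bound of Theorem 2(ii) for $b>2\gamma+2$. Take
$$\nu_i=\frac1L\ \ (i\le L),\qquad \nu_i=\frac\gamma L\ \ (i>L),\qquad m=1+\Bigl\lfloor\frac{L(b-2)}{\gamma}\Bigr\rfloor .$$
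Then $m>2L$ and $B=1+\gamma(m-1)/L\le b-1$. We have $n_i=\gamma$ for $i>L$, so $K\le(\gamma-1)v_{L+1}$. Lemma 4 gives
$$\beta(\alpha,b,\ell)\ge\frac{\alpha}{\gamma-1}\cdot\frac{v_m}{v_{L+1}} .$$

For $i>L$, identity (8) reads
$$\Bigl(1-\frac1\gamma\Bigr)v_i=\frac1L\sum_{k=1}^Lv_{i-k}.$$
Let $\mu_L>0$ solve $\frac1L\sum_{k=1}^Le^{-\mu_Lk/L}=1-1/\gamma$. Then
$$v_i\ge v_{L+1}\,e^{\mu_L(i/L-2)}\qquad(L<i\le m).$$
For $i\le2L$ this follows from monotonicity. For $i>2L$ it follows by induction, since the right side satisfies the same recursion.

As $L\to\infty$, the Riemann sums $\frac1L\sum_ke^{-\mu k/L}$ converge to the strictly decreasing function $(1-e^{-\mu})/\mu$. By (5), $\mu_L\to\gamma\lambda$. Since $m/L\to(b-2)/\gamma$,
$$\liminf_{L\to\infty}\frac{v_m}{v_{L+1}}\ge e^{\lambda\,(b-2\gamma-2)}. \tag{10}$$
This proves (ii). The lower bound in (iii) uses other weights, and is proved in Appendix A.

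The square root persists if the mean index $b$ is replaced by a structural bound. Consider one origin-destination pair without priorities, and suppose that every path has at most $H\ge1$ capacitated arcs. By (4), every equilibrium satisfies $T\le2\,\mathrm{OPT}_{2\sqrt H}$.

Conversely, let $H>12\alpha+6$. Use the weights above with $2\alpha$ in place of $\gamma$ and $H/3$ in place of $b$, and take $\ell=0$ and $S=\lceil3B\rceil$. Every path has at most $S+2\le H$ capacitated arcs. Since $\lceil m/L\rceil\le B$, the cohorts of Lemma 4 can carry $2\alpha(S-B)\ge\alpha D$ units, at a cost of at most $v_{L+1}+\varepsilon$ each. By (10), the worst ratio is at least
$$\exp\bigl(\lambda(2\alpha)\,(H/3-4\alpha-2)\bigr).$$
As $\lambda(2\alpha)\sim1/(2\alpha^2)$, a bounded ratio requires $\alpha$ of order at least $\sqrt H$. With priorities, Proposition 1 gives an unbounded ratio even for $\alpha=(H+1)/2$, where $H=2\ell+1$.

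### 5.4. Several origin-destination pairs

The spread cannot be removed from Theorem 1. Take an equilibrium for one pair, and add an origin with demand $(\rho-1)D$, joined to $r$ by an arc of cost zero. This leaves $T$ and $\mathrm{OPT}_\alpha$ unchanged, makes the spread equal to $\rho$, and divides both indices by $\rho$. The worst ratio for one destination is therefore at least $\beta(\alpha,\rho b,\rho\ell)$.

With two destinations, the linear bound of Theorem 1 can be tight.

**Proposition 2.** *For every integer $n\ge1$, there is a family of equilibria in networks with two origin-destination pairs and no priorities, with $\rho\le2$ and $b\le n/2$, along which $\mathrm{OPT}_\alpha/T\to(1-n/\alpha)_+$ for every $\alpha\ge1$.*

*Proof.* Let $0<\varepsilon<1/n$. Take a path $k_1,k_1',\dots,k_n,k_n',r_1$ of cost zero, in which $(k_i,k_i')$ is a one-arc line of capacity $1-i\varepsilon$. For each $i$, add the following arcs:

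* $(q_2,k_i)$ and $(k_i',r_2)$, of cost zero;
* $(k_i,r_1)$, of cost $\varepsilon$;
* $(k_i,r_2)$, of cost $2/\varepsilon$.

Add also an arc $(q_2,r_2)$ of cost 1. One unit travels from $k_1$ to $r_1$, and one unit from $q_2$ to $r_2$.

It is optimal for the first group to try every line in turn. The refusal probability at each $k_i$ is then at least $\varepsilon$. For the second group, each $k_i$ has label at least 2, so the arc $(q_2,r_2)$ is optimal. This equilibrium has $T\ge1$, $\rho\le2$ and $b\le n/2$.

A planner can send the first group along $(k_1,r_1)$ and use the $n$ lines in parallel for the second. Hence
$$\mathrm{OPT}_\alpha\le\varepsilon+\Bigl(1-\frac{n(1-n\varepsilon)}{\alpha}\Bigr)_+ .$$
Let $\varepsilon\to0$. The matching lower bound on $\mathrm{OPT}_\alpha/T$ is given by Theorem 1. ∎

## 6. Conclusion

For one origin-destination pair, a capacity factor of $\ell+\sqrt b$, times a constant, brings every strategic equilibrium within a constant factor of the optimum. Both terms are needed in the worst case. Random boarding is the cheaper of the two rules because the gain from winning a place is balanced by the risk of losing it. On-board priority has no such balance. The indices $b$ and $\ell$ can be read from any loading, so Theorem 1 can be evaluated on a computed assignment.

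Some questions remain open. For $b>1$ and fixed $\gamma>1$, we know $\beta$ only up to a factor that is independent of $b$. Our worst-case networks use large penalties for refusal, and better bounds may hold when headways are short. We have not treated cyclic networks or first-come-first-served queues.

## A. The lower bound in Theorem 2(iii)

Let $\eta>0$. Fix $L$ and $\eta'>0$ with $\eta'^2(L+1)/L<\eta^2$. All limits are taken as $\gamma\to\infty$, with $L$ and $\eta'$ fixed. Put $x=2\eta'$ if $\eta'\le\frac12$, and $x=2\eta'^2+\frac12$ otherwise. Take
$$\delta=\frac2{L+1},\qquad J=\Bigl\lfloor\frac\gamma\delta\Bigr\rfloor,\qquad \nu_i=\frac\delta L\min\{i,J\},\qquad m=\lfloor xJ\rfloor .$$
For large $\gamma$, these data meet the requirements of Section 5.2, and $n_m\le\delta J\le\gamma$. For either definition of $x$,
$$B=(2\eta'^2+o(1))\,\frac{\delta J^2}{L}=\Bigl(\eta'^2\,\frac{L+1}{L}+o(1)\Bigr)\gamma^2 .$$
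Thus $B+1\le b$ eventually, and Lemma 4 applies.

Let $\Delta_i=v_{i+1}-v_i$, so that $\Delta_0=1$ and $\Delta_i=0$ for $i<0$. By (7),
$$\Delta_i=\chi_i\cdot\frac1L\sum_{k=1}^L\Delta_{i-k},\qquad \chi_i=\frac{L\nu_i}{n_{i+1}-1}\qquad(1\le i<m). \tag{11}$$
For $i\le J-L$, we have $n_{i+1}=\delta i+1$, so $\chi_i=1$. For $J-L<i<J$, we have $\chi_i=1+O(1/\gamma)$. For $i\ge J$, we have $\chi_i=\delta J/(\delta J-1)$.

When $\chi_i=1$, (11) is the renewal equation for a step that is uniform on $\{1,\dots,L\}$. This step has mean $1/\delta$, so the solution tends to $\delta$ by the discrete renewal theorem [3, Chapter XIII]. Consequently, $v_i=\delta i+o(\gamma)$, uniformly for $0\le i\le\min\{m,J\}$. Moreover, $n_{i+1}-n_i\le\delta$, and this difference vanishes for $i\ge J$. Therefore
$$K\le\bigl(\tfrac12\min\{x,1\}^2+o(1)\bigr)\gamma^2 .$$

If $x\le1$, both $v_m$ and $n_m$ equal $x\gamma+o(\gamma)$. Lemma 4 gives
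$$\liminf\frac\gamma\alpha\,\beta\ \ge\ \frac{x}{x^2/2+(1-x)x}=\frac1{1-\eta'}=\Psi(\eta').$$

If $x>1$, then $\gamma-n_m\le\delta$. Let $z>1$ solve
$$\frac1L\sum_{k=1}^Lz^{-k}=1-\frac1{\delta J}.$$
Expansion at $z=1$ gives $J\ln z\to1$. We have $\Delta_i=\delta+o(1)$ for $J-L\le i<J$. Induction in (11) then yields $\Delta_i\ge(\delta-o(1))\,z^{i-J}$, uniformly for $J-L\le i<m$. Hence
$$v_m=v_J+\sum_{i=J}^{m-1}\Delta_i\ \ge\ (e^{x-1}-o(1))\,\gamma ,$$
and Lemma 4 gives
$$\liminf\frac\gamma\alpha\,\beta\ \ge\ 2e^{x-1}=\Psi(\eta').$$

By taking $L$ large, we can choose $\eta'$ arbitrarily close to $\eta$. Since $\Psi$ is continuous, the proof of Theorem 2 is complete. ∎
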